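# Explicit fluctuation bounds for viscosity approximation methods in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a nonempty closed convex subset, of diameter at most $d$, of a uniformly smooth Banach space $X$. Let $T:C\to C$ be nonexpansive and let $f:C\to C$ be a $k$-contraction. We prove that, for $0<\varepsilon\le d$, the implicit viscosity path $z=\alpha f(z)+(1-\alpha)Tz$ makes at most
$$\exp\bigl(2K/\delta((1-k)\varepsilon/(32d))\bigr)$$
jumps of size $\varepsilon$. Here $\delta$ is the modulus of convexity of $X^*$, and $K$ is explicit in terms of $\delta$. The same bound holds for accretive operators satisfying the range condition. This gives Reich's convergence theorem a rate of metastability that is a plain iterate of the counterfunction and needs no uniform convexity of $X$. Conversely, bounds independent of the mappings exist for all $\varepsilon$ only if $X$ is uniformly smooth.

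In $L_p$, $1<p<\infty$, we obtain a bound $\exp(O(1/\varepsilon))$ for bounded paths without a convex domain or a range condition. In this wider class the order of the exponent is optimal in $L_p[0,1]$ for every $p\ne2$. We also treat the explicit iteration with a specific choice of weights, and implicit schemes whose mappings vary but have uniformly comparable residuals.

**MSC:** 47H06; 47H09; 47J25; 46B20

**Keywords:** viscosity approximation; accretive operator; resolvent; uniformly smooth space; fluctuation; metastability

## 1 Introduction

In what follows, $X$ is a real Banach space of dimension at least two and $C\subset X$ is nonempty, closed and convex. We use these classes of mappings.

- $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain.
- $f$ is a $k$-contraction, where $0\le k<1$, if $\|f(x)-f(y)\|\le k\|x-y\|$ on its domain.
- $A:X\to2^X$ is accretive if $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $t>0$.
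- An accretive $A$ satisfies the range condition on $C$ if $\operatorname{dom}A\subset C\subset\operatorname{ran}(I+tA)$ for all $t>0$. Its resolvents $J_t=(I+tA)^{-1}$ are then nonexpansive self-mappings of $C$.

Given such an $A$ and a contraction $f:C\to C$, the *viscosity path* is defined by
$$z_t=J_tf(z_t),\qquad t>0.\tag{1.1}$$
One may take $A=I-T$ for a nonexpansive $T:C\to C$. In that case
$$z_t=\alpha f(z_t)+(1-\alpha)Tz_t,\qquad \alpha=1/(1+t).\tag{1.2}$$

In 1967, Browder [1] proved strong convergence of (1.2) for constant $f$ and bounded $C$ in Hilbert space. In 1980, Reich [2] extended the theorem to uniformly smooth spaces. Contractions $f$ were introduced by Moudafi [3] and studied in uniformly smooth spaces by Xu [4].

In 2015, Tian, Jiao and Liou [5] applied the method in Hilbert space to find a zero of $A+B$ that also minimizes a convex function $g$ over $C$. Their implicit scheme is
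$$x_n=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n,\tag{1.3}$$
with $T_n=P_C(I-\beta_n\nabla g)J^B_{r_n}(I-r_nA)$. They also studied its explicit counterpart.

These theorems do not say how quickly the approximations settle, and in general no computable rate of convergence exists [6]. Two substitutes are standard.

- The number $N_\varepsilon(z)$ of *$\varepsilon$-jumps*, or fluctuations, is the supremum of all $n$ for which there are parameters $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\|z_{t_i}-z_{s_i}\|\ge\varepsilon$ for every $i$.
- A *rate of metastability* for a sequence bounds, in terms of $\varepsilon$ and a counterfunction $h:\mathbb N\to\mathbb N$, some $n$ such that the terms with indices in $[n,n+h(n)]$ are less than $\varepsilon$ apart.

An effective fluctuation bound is the stronger kind of information [7].

In 2011, Kohlenbach [8] obtained a rate for Browder's theorem by iterating the counterfunction $\lceil d^2/\varepsilon^2\rceil$ times. Körnlein [9] gave rates for the hybrid steepest descent and viscosity iterations, again in Hilbert space. In 2015, Avigad and Rute [10] bounded the fluctuations of ergodic averages of *linear* operators in uniformly convex spaces.

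The closest earlier result is that of Kohlenbach and Sipoş [11] from 2021. They extracted a rate of metastability for Reich's theorem in spaces that are both uniformly smooth and uniformly convex. Their rate is built by higher-type recursion and lies in the fragment $T_1$ of Gödel's system, which contains Ackermann's function. Several other results, such as [12, 13], take a rate for the implicit path as an input. To our knowledge, neither a primitive recursive rate nor an explicit fluctuation bound was available for Reich's theorem, and no explicit rate was available under uniform smoothness alone.

In this paper we supply all three. Let $C$ have diameter at most $d$.

1. In every uniformly smooth space, $N_\varepsilon(z)$ has the single exponential bound stated in the abstract (Theorem 3.1).
2. Uniform smoothness is necessary for bounds that are independent of the mappings (Theorem 3.4). It is therefore the exact geometric hypothesis.
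3. In $L_p$, $1<p<\infty$, the bound improves to $\exp(K_pd/((1-k)\varepsilon))$, and the proof needs neither convexity of the domain nor the range condition (Theorem 3.6). Without those two assumptions the exponent $1/\varepsilon$ is optimal for $p\ne2$ (Theorem 3.7).

The proof of Theorem 3.1 is finite and uses neither Banach limits nor asymptotic centers. It alternates two operations on a test point. The first makes the point nearly fixed by a long run of resolvents. The second moves it toward all the corresponding points of the path at once.

Section 2 contains the lemmas. Section 3 proves the main results and applies them to an explicit iteration and to (1.3). Section 4 records what remains open.

We use the following notation:

1. $\mu=1-k$ and, for $0<\varepsilon\le d$, $\theta=\mu\varepsilon/(32d)$;
2. in a smooth space, $j(x)$ is the unique functional of norm one with $\langle x,j(x)\rangle=\|x\|$, where $x\ne0$;
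3. $a_+=\max\{a,0\}$, and $\mathbf i$ is the imaginary unit.

## 2 Preliminaries

For $0<s\le2$, the modulus of convexity of the dual space is
$$\delta(s)=\inf\Bigl\{1-\tfrac12\|\phi+\psi\|:\ \phi,\psi\in X^*,\ \|\phi\|,\|\psi\|\le1,\ \|\phi-\psi\|\ge s\Bigr\}.$$
We use three standard facts [14, Section 1.e]. The space $X$ is uniformly smooth if and only if $\delta(s)>0$ for all $s$. The function $\delta(s)/s$ is nondecreasing. Finally, $\delta(s)\le s^2/4$.

Up to and including Lemma 2.4, $X$ is uniformly smooth. Accretivity then means that $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Ax$, $v\in Ay$ and $x\ne y$. Hence every resolvent $Q$ is *firmly nonexpansive*, that is,
$$\langle(x-Qx)-(y-Qy),\,j(Qx-Qy)\rangle\ge0\quad\text{if }Qx\ne Qy.\tag{2.1}$$
Such a mapping is nonexpansive. The definition of accretivity also gives
$$\|J_ty-y\|\le t\|v\|\quad\text{for }v\in Ay.\tag{2.2}$$

**Lemma 2.1** *If $0<s\le2$, $x\ne0$ and $\|x-y\|\le\frac{\delta(s)}s\|x\|$, then $y\ne0$ and $\|j(x)-j(y)\|\le s$.*

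*Proof* Since $\delta(s)/s\le1/2$, we have $y\ne0$. Suppose that $a=\|j(x)-j(y)\|>0$. Using $\langle y,j(x)-j(y)\rangle\le0$, we get
$$2\delta(a)\|x\|\le2\|x\|-\langle x,j(x)+j(y)\rangle=\langle x,j(x)-j(y)\rangle\le a\|x-y\|.$$
Thus $2\delta(a)/a\le\delta(s)/s$, which forces $a<s$. $\square$

The next lemma is a quantitative form of a property of superreflexive spaces due to James [15].

**Lemma 2.2** *For $0<\eta\le1$ put $s=\lceil1/(\eta\,\delta(\eta/2))\rceil$ and $m(\eta)=\lceil2/\eta\rceil2^s+1$. If $m=m(\eta)$ and $\{y_1,\dots,y_m\}$ has diameter at most $D$, then for some $1\le a<m$*
$$\operatorname{dist}\bigl(\operatorname{conv}\{y_1,\dots,y_a\},\operatorname{conv}\{y_{a+1},\dots,y_m\}\bigr)\le\eta D.$$

*Proof* We may take $D=1$ and $y_1=0$. Suppose the claim fails. By separation, for each $a<m$ there are a unit functional $\phi_a$ and a number $c_a\in[0,1]$ with
$$\phi_a(y_l)\le c_a\quad(l\le a),\qquad \phi_a(y_l)\ge c_a+\eta\quad(l>a).$$
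Select $2^s$ indices whose numbers $c_a$ lie in one interval of length $\eta/2$. If $a,b$ are selected and $a<l\le b$, then $(\phi_a-\phi_b)(y_l)\ge\eta/2$. So the averages of the $\phi_a$ over two adjacent groups of selected indices are at least $\eta/2$ apart.

By induction, the average over each dyadic group of size $2^i$ has norm at most $(1-\delta(\eta/2))^i$. The average over all selected indices therefore has norm at most $e^{-1/\eta}<\eta$. But its value at $y_m$ is at least $\eta$. $\square$

We also need an averaged form of the normal structure of uniformly smooth spaces; compare Turett [16].

**Lemma 2.3** *Put $\kappa=\delta(2/3)/3$. If $c=\sum_a\pi_ay_a$ is a convex combination of points in a set of diameter at most $D$, then*
$$\sum_a\pi_a\|y_a-c\|\le(1-\kappa)D.$$

*Proof* Choose unit functionals with $\phi_a(y_a-c)=\|y_a-c\|$. Then
$$\sum_a\pi_a\|y_a-c\|=\frac12\sum_{a,b}\pi_a\pi_b(\phi_a-\phi_b)(y_a-y_b)\le\frac D2\sum_{a,b}\pi_a\pi_b\|\phi_a-\phi_b\|.$$
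For any three unit functionals we have $2\phi=(\phi+\phi')-(\phi'+\phi'')+(\phi''+\phi)$. One of these three sums has norm at least $2/3$, so the corresponding difference has norm at most $2-2\delta(2/3)$. The three mutual distances thus add up to at most $6-6\kappa$. Averaging over triples of indices shows that the last double sum is at most $2-2\kappa$. $\square$

**Lemma 2.4** *Let $A$ be accretive, let $f$ be a $k$-contraction and let $0<s<t$. Suppose that $v_s=z_s-f(z_s)\in-sAz_s$, that $v_t=z_t-f(z_t)\in-tAz_t$, and that $z_s\ne z_t$. With $\phi=j(z_t-z_s)$ we have*
$$\langle v_s,\phi\rangle\ge0,\qquad \mu\|z_t-z_s\|\le(1-s/t)\langle v_t,\phi\rangle.$$

*Proof* Accretivity gives $\langle v_s,\phi\rangle\ge(s/t)\langle v_t,\phi\rangle$. Hence
$$\mu\|z_t-z_s\|\le\langle v_t-v_s,\phi\rangle\le(1-s/t)\langle v_t,\phi\rangle.$$
In particular $\langle v_t,\phi\rangle\ge0$, and the first inequality follows. $\square$

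The following lemma will produce our examples. It holds in any Banach space.

**Lemma 2.5** *Let $C$ be bounded, let $f:C\to C$ be a contraction, let $Q_0,\dots,Q_n:C\to C$ be nonexpansive and let $y_0,\dots,y_n\in C$. Suppose that for all small $\xi>0$ the points $w_i=y_i+\xi(f(y_i)-y_i)$ satisfy*
$$Q_iw_i=y_i,\qquad Q_lw_i=w_i\quad(l<i).$$
*Then for each $\eta>0$ there are a nonexpansive $T:C\to C$ and $t_0<\dots<t_n$ such that the path (1.2) satisfies $\|z_{t_i}-y_i\|<\eta$ for all $i$.*

*Proof* Put $T=I-\sum_l\xi^{2l+2}(I-Q_l)$ and $t_i=\xi^{-2i-3}$. For small $\xi$, the mapping $T$ is a convex combination of $I,Q_0,\dots,Q_n$. As $\xi\to0$,
$$w_i-f(w_i)+t_i(I-T)w_i=w_i-f(w_i)+f(y_i)-y_i+O(\xi)=O(\xi).$$
The mapping $(f+t_iT)/(1+t_i)$ has Lipschitz constant at most $1-\mu/(1+t_i)$ and fixes $z_{t_i}$. Hence the left side has norm at least $\mu\|w_i-z_{t_i}\|$, and $z_{t_i}\to y_i$. $\square$

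For $1<p<\infty$ write $q=p/(p-1)$ and $\varphi(a)=|a|^{p-1}\operatorname{sgn}a$. In $L_p$ we have $j(x)=\varphi(x)/\|x\|^{p-1}$. Constants denoted by $K_p$ depend only on $p$ and may change from line to line. The last lemma is a quantitative relative of the Krivine–Maurey theorem that $L_p$ is stable [17].

**Lemma 2.6** *If $y_1,\dots,y_n\in L_p$ have norm at most $r$, then*
$$\sum_{i=1}^n\Bigl\|\sum_{l\ne i}\frac{\varphi(y_l-y_i)}{l-i}\Bigr\|_q\le K_p\,n\,r^{p-1}.$$

*Proof* For real $a,b$ write $\varphi(b-a)=\varphi(b)-\varphi(a)+G(a,b)$. Then $G(a,b)=-G(b,a)$, and $G(a,b)=0$ if $ab=0$. Put $\sigma=\frac12\min\{1,p-1\}$ and
$$W(a,b)=|a|^{p-1-\sigma}|b|^\sigma+|a|^\sigma|b|^{p-1-\sigma}.$$
On each open quadrant, homogeneity gives $G/W=\psi(\log|b/a|)$ for a locally absolutely continuous function $\psi$.

If $|a|=1$ and $|b|=x\to0$, then $G$ and $x\,\partial_xG$ are $O(x+x^{p-1})$. Together with antisymmetry, this shows that $\psi(s)$ and $\psi'(s)$ are $O(e^{-\sigma|s|})$ as $|s|\to\infty$. Near $s=0$ we have $\psi'(s)=O(1+|s|^{p-2})$. Thus $\psi\in L_1(\mathbb R)$, and $\psi'\in L_\rho(\mathbb R)$ for some $1<\rho\le2$. The Hausdorff–Young and Hölder inequalities give $\widehat\psi\in L_1(\mathbb R)$.

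By Fourier inversion, $\varphi(b)+G(a,b)$ is an integral of products $u(a)v(b)$ against a measure of finite total variation depending only on $p$. The factors satisfy
$$|u(a)|\le|a|^{p-1-\tau},\qquad|v(b)|\le|b|^\tau,\qquad\tau\in\{\sigma,\ p-1-\sigma,\ p-1\}.$$
M. Riesz's theorem [18] says that the matrix with entries $1/(l-i)$ and zero diagonal is bounded on $\ell_s$ for $1<s<\infty$. Apply it with $s=p/\tau$ and then use Hölder's inequality. For real $a_1,\dots,a_n$ this gives
$$\sum_i\Bigl|u(a_i)\sum_{l\ne i}\frac{v(a_l)}{l-i}\Bigr|^q\le K_p\sum_i|a_i|^p.$$
By Minkowski's inequality, the same estimate holds with $\varphi(a_l)+G(a_i,a_l)$ in place of $u(a_i)v(a_l)$. Substitute the values of the functions $y_i$, integrate, and apply Hölder's inequality in $i$. This bounds the contribution of $\varphi(b)+G(a,b)$ by $K_pnr^{p-1}$.

The term $-\varphi(a)$ contributes at most $r^{p-1}\sum_i|H_{n-i}-H_{i-1}|\le2nr^{p-1}$, where $H_i=\sum_{l=1}^i1/l$. $\square$

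## 3 Main results

Unless stated otherwise, $X$ is uniformly smooth, $\operatorname{diam}C\le d$, the mapping $f:C\to C$ is a $k$-contraction, and $0<\varepsilon\le d$. With $\kappa$ from Lemma 2.3 and $m(\cdot)$ from Lemma 2.2, define
$$m=m(\kappa/4),\qquad L=\lceil4/\kappa\rceil,\qquad K=32L\log(2m).\tag{3.1}$$
Thus $K$ depends on only two values of $\delta$, and $(1-\kappa/2)^L\le1/6$.

**Theorem 3.1** *Let $X$ be uniformly smooth and let $C\subset X$ be nonempty, closed and convex, of diameter at most $d$. Let $A$ be accretive and satisfy the range condition on $C$, and let $f:C\to C$ be a $k$-contraction. For $0<\varepsilon\le d$, the path (1.1) satisfies*
$$N_\varepsilon(z)\le\exp\Bigl(\frac{2K}{\delta(\theta)}\Bigr),\qquad\theta=\frac{(1-k)\varepsilon}{32d}.\tag{3.2}$$

The core of the proof is a statement about finitely many mappings, each of which nearly fixes the ranges of the later ones.

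**Proposition 3.2** *Put $\zeta=\varepsilon\delta(\theta)/K$. Let $Q_1,\dots,Q_n:C\to C$ be firmly nonexpansive, with*
$$\|Q_iQ_lw-Q_lw\|\le\zeta\qquad(i<l,\ w\in C),\tag{3.3}$$
*and let $z_i=Q_if(z_i)$. If $n\ge\exp(K/\delta(\theta))$, then $\|z_{i+1}-z_i\|<\varepsilon/2$ for some $i$.*

*Proof* By scaling, let $d=1$. A *state with bounds $(r,g)$* consists of an interval $\mathcal I\subset\{1,\dots,n\}$ and a point $w\in C$ such that
$$\|w-z_i\|\le r,\qquad\|w-Q_iw\|\le g\qquad(i\in\mathcal I).$$
Any interval and any point of $C$ form a state with bounds $(1,1)$.

*Step 1: reducing $g$.* We claim that a state with bounds $(r,g)$ and $|\mathcal I|\ge4m$ yields a state with bounds
$$\bigl(r+\zeta,\ (1-\kappa/2)g+2\zeta\bigr)$$
whose interval has at least $|\mathcal I|/(2m)$ elements.

Choose $i_1<\dots<i_m$ in $\mathcal I$ with spacing $\lfloor|\mathcal I|/m\rfloor$, and put $y_a=Q_{i_a}w$. For $a<b$, (3.3) gives
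$$\|y_a-y_b\|\le\|Q_{i_a}w-Q_{i_a}y_b\|+\zeta\le\|w-y_b\|+\zeta\le g+\zeta.$$
By Lemma 2.2 there are an index $a<m$, a point $c\in\operatorname{conv}\{y_1,\dots,y_a\}$ and a convex combination $c'=\sum_{b>a}\pi_by_b$ such that
$$\|c-c'\|\le\tfrac\kappa4(g+\zeta).$$
The new state consists of $c$ and the interval $\{i:i_a<i<i_{a+1}\}$, which has the required size. Fix $i$ in this interval.

For $b\le a$, the point $z_i$ lies in the range of $Q_i$ and $i_b<i$. Hence $\|y_b-z_i\|\le\|w-z_i\|+\zeta$, and so $\|c-z_i\|\le r+\zeta$.

For $b>a$ we have $\|Q_iy_b-y_b\|\le\zeta$. Lemma 2.3 therefore gives
$$\|c'-Q_ic'\|\le\sum_{b>a}\pi_b\|y_b-Q_ic'\|\le\zeta+\sum_{b>a}\pi_b\|y_b-c'\|\le\zeta+(1-\kappa)(g+\zeta).$$
Since $\|c-Q_ic\|\le\|c'-Q_ic'\|+2\|c-c'\|$, the claim follows.

Call $L$ successive applications of this claim a *round*. A round divides the size of the interval by at most $(2m)^L$ and replaces $(r,g)$ by
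$$(r+L\zeta,\ g/6+2L\zeta).\tag{3.4}$$

*Step 2: reducing $r$.* For $\varepsilon/4\le R\le1$ put
$$s=\mu R/8,\qquad\Delta_R=\delta(s),\qquad\gamma=\Delta_R/\mu.$$
Note that $\gamma\le s^2/(4\mu)\le s<1$. Consider a state with bounds $(r,\gamma)$, where $r\ge R/2$. We claim that $w'=w+\gamma(f(w)-w)$, with the same interval, has bounds
$$(r-R\Delta_R/4,\ 3\gamma).\tag{3.5}$$

The second bound follows from $\|w'-w\|\le\gamma$. For the first, it suffices to show that $\|w'-z_i\|\le(1-\Delta_R/2)r$. This is clear if $\|w'-z_i\|\le r/2$, so assume the contrary. Put $y=Q_iw$. Then
$$\|w'-y\|\le2\gamma=\frac{\delta(s)}s\cdot\frac R4\le\frac{\delta(s)}s\|w'-z_i\|.$$
By Lemma 2.1, $y\ne z_i$ and $\phi=j(w'-z_i)$ is within $s$ of $j(y-z_i)$. Applying (2.1) to $w$ and $f(z_i)$ gives
$$\langle f(z_i)-z_i,\,j(y-z_i)\rangle\le\|w-y\|\le\gamma.$$
Consequently $\langle f(z_i)-z_i,\phi\rangle\le\gamma+s\le\mu r/2$. Now apply $\phi$ to the identity
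$$w'-z_i=(1-\gamma)(w-z_i)+\gamma\bigl(f(w)-f(z_i)\bigr)+\gamma\bigl(f(z_i)-z_i\bigr).$$
We obtain $\|w'-z_i\|\le(1-\gamma\mu)r+\gamma\mu r/2=(1-\Delta_R/2)r$, as required.

*Step 3: halving $r$.* Start from bounds $(R,1)$, where $\varepsilon/4\le R\le1$. Since $\Delta_R\ge\delta(\theta)$ and $K\ge32L$, we have
$$L\zeta\le R\Delta_R/8\le\gamma/8.$$
By (3.4), a round increases $r$ by at most $R\Delta_R/8$ and replaces $g$ by at most $\max\{\gamma,g/3\}$.

Put $n_R=\lceil1/\Delta_R\rceil$. Since $3^{-n_R}\le\Delta_R\le\gamma$, after $n_R$ rounds we have bounds $(5R/4,\gamma)$. As long as $r\ge R/2$, perform Step 2 followed by one round. This restores $g\le\gamma$ and lowers $r$ by at least $R\Delta_R/8$. After at most $6n_R$ repetitions we reach $r\le R/2$. In total we have used at most $7n_R\le14/\Delta_R$ rounds.

*Step 4: counting.* Begin with the full interval and apply Step 3 for $R=1,\frac12,\frac14,\dots,R_*$, where $\varepsilon/4\le R_*<\varepsilon/2$. As $\Delta_{2R}\ge2\Delta_R$, the total number of rounds is at most $28/\delta(\theta)$.

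Since $n\ge(2m)^{32L/\delta(\theta)}$, every interval that occurs has at least $(2m)^4\ge4m$ elements. All applications of Step 1 are therefore justified. The last interval contains two consecutive indices, and both corresponding points lie within $R_*/2<\varepsilon/4$ of the last $w$. $\square$

We shall use the following *selection rule*. From each of a succession of $\varepsilon$-jumps one can choose an endpoint so that consecutive choices are at least $\varepsilon/2$ apart. Indeed, the two endpoints of a jump cannot both be closer than $\varepsilon/2$ to the previous choice.

*Proof of Theorem 3.1* Let $d=1$. By Lemma 2.4, an $\varepsilon$-jump between $s$ and $t>s$ requires $\log(t/s)\ge1-s/t\ge\mu\varepsilon$. Put
$$x=K/\delta(\theta),\qquad n=\lceil e^x\rceil,\qquad P=1+\Bigl\lceil\frac{\log(1/\zeta)}{\mu\varepsilon}\Bigr\rceil.$$
Suppose there are $Pn$ jumps. Apply the selection rule to the jumps numbered $P,2P,\dots,nP$. We obtain parameters $t_1<\dots<t_n$ with
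$$t_i/t_{i+1}\le\zeta,\qquad\|z_{t_{i+1}}-z_{t_i}\|\ge\varepsilon/2.$$
Since $(w-J_tw)/t\in AJ_tw$, inequality (2.2) shows that the mappings $Q_i=J_{t_i}$ satisfy (3.3). This contradicts Proposition 3.2.

Hence $N_\varepsilon(z)<Pn$. Finally, $\delta(\theta)\le\mu\varepsilon$ and $x\ge32$, so $P\le2+x^3$ and $Pn\le e^{2x}$. $\square$

**Corollary 3.3** *Under the assumptions of Theorem 3.1, let $(t_n)$ be positive and nondecreasing. Given $h:\mathbb N\to\mathbb N$, put $\tilde h(n)=n+h(n)$ and $N=\lfloor\exp(2K/\delta(\theta))\rfloor$. Then there is $n\le\tilde h^{(N)}(1)$ such that*
$$\|z_{t_i}-z_{t_l}\|<\varepsilon\qquad\text{for all }i,l\in[n,n+h(n)].$$

*Proof* Otherwise each of the $N+1$ intervals $[\tilde h^{(a)}(1),\tilde h^{(a+1)}(1)]$, $0\le a\le N$, contains an $\varepsilon$-jump. $\square$

These proofs remain valid when $\delta$ is replaced by a positive minorant $\delta_0$ with $\delta_0(s)/s$ nondecreasing. The rate is thus primitive recursive in $h$ and such a minorant. No zero of $A$ was assumed to exist.

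We next show that the hypothesis on $X$ cannot be weakened. The construction uses oblique retractions of a normed plane, an idea that goes back to Karlovitz [19].

**Theorem 3.4** *Let $X$ be any Banach space of dimension at least two, and let $0<\varepsilon\le1/2000$. If $n\in\mathbb N$ satisfies $12n\,\delta(72\varepsilon)<1$, then there are a compact convex $C\subset X$ of diameter at most $1$, a nonexpansive $T:C\to C$ and a constant $f:C\to C$ for which (1.2) satisfies $N_\varepsilon(z)\ge n$.*

*Consequently, $X$ is uniformly smooth if and only if, for every $\varepsilon>0$, the numbers $N_\varepsilon(z)$ are bounded over all such $C$, $T$ and $f$.*

*Proof* Put $s=72\varepsilon$. Since $\delta(s)\le s^2/4<s/96$, we can choose $b$ with
$$\delta(s)<b\le\min\{s/96,\ 1/(12n)\}.$$
There are $\phi,\psi$ in the dual unit ball with $\|\phi-\psi\|\ge s$ and $\|\phi+\psi\|>2-2b$. Restrict them to a two-dimensional subspace $E$ on which $\|\phi-\psi\|\ge3s/4$ and $\|\phi+\psi\|>2-2b$. Put
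$$\phi'=(3\phi+\psi)/4,\qquad\psi'=(\phi+3\psi)/4,\qquad\lambda=(1-6b)^{-1}.$$

Both $\phi'$ and $\psi'$ have norm greater than $1-2b$. If a unit vector $x\in E$ norms $\phi'$, then $1-\psi'(x)\le3(1-\phi'(x))<6b$. The same holds with the roles exchanged.

For $0\le i\le n$, let $\phi_i=\lambda^i\phi'$ when $i$ is even and $\phi_i=\lambda^i\psi'$ when $i$ is odd. Let $x_i\in E$ be a unit vector norming $\phi_i$. Since $\lambda^n\le2$ and $\lambda-1\le12b\le s/8$, we obtain
$$\phi_l(x_i)>\|\phi_i\|\quad(l>i),\qquad\|\phi_i\|\le2,\qquad\|\phi_{i+1}-\phi_i\|\ge s/4.$$

Let $[\cdot,\cdot]$ be the determinant in an Auerbach basis of $E$. Then $\frac12\|y\|\le\|[\cdot,y]\|_{E^*}\le2\|y\|$. Define $y_i$ by $[\cdot,y_i]=\phi_i$, and put $\ell_i(w)=[x_i,w]/\|\phi_i\|$. We have
$$\ell_i(y_i)=1,\qquad\ell_i(y_l)>1\quad(l>i),\qquad\|y_i\|\le4,\qquad\|y_{i+1}-y_i\|\ge9\varepsilon.$$
Checking on the basis $x_i,y_i$ shows that $w-\ell_i(w)y_i=\phi_i(w)x_i/\|\phi_i\|$. This linear mapping has norm one. Hence the continuous piecewise affine mapping
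$$Q_iw=w+(1-\ell_i(w))_+\,y_i$$
is nonexpansive.

Each $Q_i$ fixes $y_n$, so it preserves $C=\{w\in E:\|w-y_n\|\le\|y_n\|\}$. This set has diameter at most $8$ and contains $0$ and $y_i=Q_i0$. Lemma 2.5 applies with $f=0$ and gives a path with $n$ jumps of size $8\varepsilon$. Scaling by $1/8$ proves the first assertion.

If $X$ is not uniformly smooth, then $\delta(72\varepsilon)=0$ for small $\varepsilon$, so $n$ is arbitrary. The other implication is Theorem 3.1. $\square$

The bound (3.2) depends on $k$, $\varepsilon$ and $d$ only through $\theta$. No bound polynomial in $1/\theta$ is possible, even in Hilbert space. The reason is the classical logarithmic growth of triangular truncation [20].

**Example 3.5** Let $\Lambda=\log(\pi n)$. Let $\nu$ have mass $1/2$ at $\pi$ and density $1/(2\Lambda\omega)$ on $[1/n,\pi]$. Regard $L_2(\nu;\mathbb C)$ as a real Hilbert space, and let $C$ be its ball of radius $2$ about $0$. The unit vectors $y_l(\omega)=e^{\mathbf il\omega}$, $0\le l\le n$, satisfy $\|y_{l+1}-y_l\|\ge\sqrt2$.

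Put $b=11\Lambda$, and let $f$ be multiplication by $1-(1+\mathbf ib)/(1+b^2)$. Then $k=b/\sqrt{1+b^2}$. For integers $1\le h\le n$ we have $\int_0^{\pi h}\frac{\sin x}x\,dx>1.4$, so $\int\sin(h\omega)\,d\nu\ge1/(5\Lambda)$. With $h=l-i>0$, it follows that
$$(1+b^2)\langle y_i-f(y_i),y_l-y_i\rangle=\int(\cos h\omega-1+b\sin h\omega)\,d\nu>0.$$
Let $Q_i$ be the metric projection onto $\{w:\langle y_i-f(y_i),w-y_i\rangle\ge0\}$, followed by the projection onto $C$. Lemma 2.5 gives a path with $N_1(z)\ge n$. For large $n$ this is at least $\exp(c/\sqrt{1-k})$, with an absolute constant $c>0$.

In $L_p$ a different argument gives a better exponent than (3.2) under weaker assumptions.

**Theorem 3.6** *Let $X=L_p$, $1<p<\infty$. Let $A$ be any accretive operator, and let $f:D\to X$ be a $k$-contraction on any set $D\subset X$. Suppose that for each $t$ in a set $S\subset(0,\infty)$ a point $z_t\in D$ is given with*
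$$f(z_t)-z_t\in tAz_t,\qquad\|f(z_t)-z_t\|\le M.$$
*Then, for every $\varepsilon>0$,*
$$N_\varepsilon(z)\le\exp\Bigl(\frac{K_pM}{(1-k)\varepsilon}\Bigr).$$
*In particular, if $S$ is unbounded, then $z_t$ converges strongly as $t\to\infty$ in $S$.*

*Proof* By Lemma 2.4 the path has diameter at most $M/\mu$, so we may assume $\varepsilon\le M/\mu$.

First consider $N$ successive $\varepsilon$-jumps whose endpoints all lie in one ball of radius $2\varepsilon$. List the endpoints in order as $y_1,\dots,y_{2N}$, and put $v_i=y_i-f(y_i)$. Lemma 2.4 gives
$$\langle v_i+v_l,\varphi(y_l-y_i)\rangle\ge\mu\|y_l-y_i\|^p\qquad(i<l).$$
Divide by $l-i$ and sum. Lemma 2.6, applied after translating the ball to the origin, yields
$$\mu\sum_{i<l}\frac{\|y_l-y_i\|^p}{l-i}\le\sum_i\Bigl\langle v_i,\sum_{l\ne i}\frac{\varphi(y_l-y_i)}{l-i}\Bigr\rangle\le K_pMN\varepsilon^{p-1}.$$
For $a<b$, at least one of $y_{2b-1},y_{2b}$ is at distance at least $\varepsilon/2$ from $y_{2a}$. The left side is therefore at least
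$$\frac\mu2\Bigl(\frac\varepsilon2\Bigr)^p\sum_{1\le a<b\le N}\frac1{b-a}=\frac\mu2\Bigl(\frac\varepsilon2\Bigr)^pN(H_N-1).$$
Since $H_N\ge\log(N+1)$ and $M/(\mu\varepsilon)\ge1$, we get $N+1\le B$, where $B=\lfloor\exp(K_pM/(\mu\varepsilon))\rfloor$.

Thus any $B$ successive $\varepsilon$-jumps have an endpoint at distance more than $2\varepsilon$ from their first endpoint. Grouping the jumps in blocks of $B$ gives
$$N_\varepsilon(z)+1\le\exp\bigl(K_pM/(\mu\varepsilon)\bigr)\,\bigl(N_{2\varepsilon}(z)+1\bigr).$$
Iterate until the jump size exceeds $M/\mu$. The exponents form a geometric series, which proves the bound. Finiteness of $N_\varepsilon(z)$ for every $\varepsilon$ implies the Cauchy property. $\square$

For $p=2$ and $f=0$, Lemma 2.4 gives the classical inequality $\|z_t-z_s\|^2\le\|z_t\|^2-\|z_s\|^2$, and hence $N_\varepsilon(z)\le M^2/\varepsilon^2$. Every other exponent behaves differently.

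**Theorem 3.7** *Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ with the following property. For all sufficiently small $\varepsilon$ there are $n\ge\exp(c_p/\varepsilon)$, a finite set $D=\{z_0,\dots,z_n\}$ in the unit ball of $L_p[0,1]$, a nonexpansive $T:D\to L_p[0,1]$ and $0<t_0<\dots<t_n$ such that*
$$z_i=\frac{t_i}{1+t_i}Tz_i,\qquad\|z_{i+1}-z_i\|\ge\varepsilon.$$
*Thus the order $1/\varepsilon$ in Theorem 3.6 is optimal, already for $f=0$ and $M=1$.*

*Proof* Write $\{x\}$ for the fractional part of $x$, put $\sigma=\operatorname{sgn}(2-p)$, and define the $1$-periodic function
$$G(x)=\sigma\int_0^1\varphi(\{u+x\}-\{u\})\,du.$$
For $0<x<1$ we have $G(x)=\sigma\,x(1-x)\bigl(x^{p-2}-(1-x)^{p-2}\bigr)$. So $G>0$ on $(0,1/2)$ and $G(1-x)=-G(x)$.

It follows that $G(x)/x$ has a finite positive integral over each interval $[l,l+1]$, $l=0,1,\dots$. Put $2c=\int_0^1G(x)\,dx/x$, and choose $0<a<1/2$ with $\int_0^aG(x)\,dx/x\le c$. Set
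$$n=\bigl\lfloor a\exp(2^{-p-2}c/\varepsilon)\bigr\rfloor,\qquad\Lambda=\log(n/a).$$

Divide $[0,1]$ into three parts, of measures $1/2$, $1/4$ and $1/4$. On the first, with its normalized measure, choose independent random variables $u$ and $\omega$. Let $u$ be uniform on $[0,1]$, and let $\omega$ have density $1/(\Lambda\omega)$ on $[a/n,1]$. Define $\xi_i$ on the three parts to be $\sigma\{u+i\omega\}$, $(-1)^i$ and $-(-1)^i$, respectively.

For $1\le h=l-i\le n$, the contributions of the last two parts cancel, and
$$\int\varphi(\xi_l-\xi_i)=\frac1{2\Lambda}\int_{ah/n}^h\frac{G(x)}x\,dx\ge\frac c{2\Lambda}.$$
Put $z_i=\frac12+\varepsilon\xi_i$, where $\varepsilon\le1/2$. Then $\|z_i\|\le1$ and $\|z_{i+1}-z_i\|\ge\varepsilon$. For $i<l$,
$$\langle z_i,\varphi(z_l-z_i)\rangle\ge\varepsilon^{p-1}\Bigl(\frac c{4\Lambda}-2^{p-1}\varepsilon\Bigr)>0.\tag{3.6}$$
In particular the $z_i$ are distinct.

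Let $t_i=\tau^{i+1}$ and $Tz_i=(1+1/t_i)z_i$. For $i<l$, differentiability of the norm gives, as $\tau\to\infty$,
$$\|Tz_l-Tz_i\|=\|z_l-z_i\|-t_i^{-1}\bigl(\langle z_i,j(z_l-z_i)\rangle+o(1)\bigr).$$
By (3.6), $T$ is nonexpansive for large $\tau$. $\square$

We now give two applications, under the standing assumptions of this section. The first concerns the explicit iteration. Its weights are of the type used by Sabach and Shtern [21], and the comparison with the implicit path follows Shioji and Takahashi [22].

**Theorem 3.8** *Let $T:C\to C$ be nonexpansive, let $x_0\in C$, and let*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\qquad\alpha_n=\frac2{2+(1-k)n}.$$
*If $z$ is the path (1.2), then*
$$N_\varepsilon(x)\le\theta^{-2}\bigl(1+N_{d\delta(\theta)}(z)\bigr)\le2\theta^{-2}\exp\Bigl(\frac{2K}{\delta(\mu\delta(\theta)/32)}\Bigr).$$

*Proof* Let $d=1$. We have $\alpha_{n-1}-\alpha_n=\mu\alpha_{n-1}\alpha_n/2$ and
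$$\|x_{n+1}-x_n\|\le(1-\mu\alpha_n)\|x_n-x_{n-1}\|+\alpha_{n-1}-\alpha_n.$$
Induction gives $\|x_{n+1}-x_n\|\le\alpha_n$, and hence $\|x_n-Tx_n\|\le2\alpha_n$.

Put $\tau_n=\log(1/\alpha_n)$. Then $\mu\alpha_n/4\le\tau_{n+1}-\tau_n\le\mu\alpha_n/2$. So $\tau_n$ increases by at least $8\theta$ across each $\varepsilon$-jump.

Let $\Lambda=\log(2/\theta)$. Suppose that $a<b$ and $\|z_a-z_b\|\le\delta(\theta)$, and put $u_n=\|x_n-z_b\|$. We claim that
$$(u_{n+1}-\varepsilon/4)_+\le e^{-(\tau_{n+1}-\tau_n)}(u_n-\varepsilon/4)_+\tag{3.7}$$
whenever $\log a+\Lambda\le\tau_n\le\log b-\Lambda$.

We may assume $u_{n+1}>\varepsilon/4$. By Lemma 2.1, $\phi=j(x_{n+1}-z_b)$ is within $\theta$ of $\phi'=j(x_{n+1}-z_a)$. Accretivity of $I-T$ gives
$$\langle f(z_a)-z_a,\phi'\rangle\le a\|x_{n+1}-Tx_{n+1}\|\le\theta.$$
Thus $\langle f(z_b)-z_b,\phi\rangle\le2\theta+2\delta(\theta)\le3\theta$. Also $\|Tz_b-z_b\|\le1/b\le\theta\alpha_n$. Applying $\phi$ to $x_{n+1}-z_b$, we find
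$$u_{n+1}\le(1-\mu\alpha_n)u_n+4\theta\alpha_n.$$
Since $4\theta\le\mu\varepsilon/4$, this proves (3.7).

Put $P=\lceil\Lambda/(8\theta)\rceil$, and consider $3P+1$ successive $\varepsilon$-jumps. Let $a$ and $b$ be the values of $1/\alpha_n$ at their first and last endpoints. Suppose that $\|z_a-z_b\|\le\delta(\theta)$. Then (3.7) applies from the end of jump $P$ to the end of jump $2P+1$. Both endpoints of the latter jump satisfy $u_n\le\varepsilon/4+e^{-\Lambda}<\varepsilon/2$, which is impossible.

Each such group therefore gives a $\delta(\theta)$-jump of $z$. Since $3P+1\le\theta^{-2}$, the first inequality follows. The second follows from Theorem 3.1. $\square$

The second application allows the mapping to change with $n$, as it does in [5].

**Theorem 3.9** *Let $T_n:C\to C$ be nonexpansive, and suppose that*
$$\|y-T_ly\|\le\omega(\|y-T_ny\|)\qquad(l,n\in\mathbb N,\ y\in C),\tag{3.8}$$
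*where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$. Let $(x_n)$ be given by (1.3), with $\alpha_n\in(0,1)$ nonincreasing to $0$. For each $n$ choose $\nu(n)>n$ such that*
$$\omega(d\alpha_{\nu(n)})\le\alpha_n\,\varepsilon\delta(\theta)/K.$$
*Given $h:\mathbb N\to\mathbb N$, put $n_1=1$ and $n_{i+1}=\nu(n_i+h(n_i))$. Then, for some $i\le\lceil\exp(K/\delta(\theta))\rceil$, the terms with indices in $[n_i,n_i+h(n_i)]$ are less than $\varepsilon$ apart.*

*Proof* Otherwise the selection rule gives indices $a_i\in[n_i,n_i+h(n_i)]$ with $\|x_{a_{i+1}}-x_{a_i}\|\ge\varepsilon/2$. Let $Q_i$ be the resolvent of $I-T_{a_i}$ with parameter $1/\alpha_{a_i}-1$, so that $x_{a_i}=Q_if(x_{a_i})$.

If $i<l$ and $y=Q_lw$, then $\|y-T_{a_l}y\|\le d\alpha_{a_l}\le d\alpha_{n_{i+1}}$. By (2.2) and (3.8),
$$\|Q_iy-y\|\le\omega(d\alpha_{n_{i+1}})/\alpha_{a_i}\le\zeta.$$
This contradicts Proposition 3.2. $\square$

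Condition (3.8) holds for forward–backward mappings, with no summability assumption on the step sizes. Let $S_r=J_r^B(I-rA)$, with $B$ accretive and $A$ single-valued. Suppose that $S_r$ is a nonexpansive self-mapping of $C$ for $r$ in a compact interval of $(0,\infty)$ whose endpoints have ratio at most $\Gamma$. The point $S_ry$ is the value at $y$ of the resolvent of $B$ shifted by the constant vector $Ay$. Accretivity therefore gives $\|S_ry-S_sy\|\le|1-r/s|\,\|y-S_sy\|$. Hence $T_n=S_{r_n}$ satisfies (3.8) with $\omega(s)=(1+\Gamma)s$.

Next let $T_n=S'_{\beta_n}S_{r_n}$, where $S'$ is a second family of the same kind. Assume that the two families have a common fixed point $y_*$. Assume also that, for some increasing bijection $\chi$ of $[0,\infty)$,
$$\|S_ry-y_*\|\le\|y-y_*\|-\chi(\|y-S_ry\|)\qquad(y\in C).$$
With $s=\|y-T_ny\|$ we get $\|y-S_{r_n}y\|\le\chi^{-1}(s)$ and $\|y-S'_{\beta_n}y\|\le s+\chi^{-1}(s)$. So (3.8) holds with $\omega(s)=(1+\Gamma)(s+2\chi^{-1}(s))$.

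This covers the unregularized implicit scheme of [5] on an invariant ball about a common solution, provided the weights decrease and the step sizes stay in compact subintervals of the open admissible ranges. There one may take $\chi$ to be a multiple of $s^2$. The upper endpoints admitted in [5] cannot both be allowed. For $A=\nabla g=I$ and $B=0$ on the whole space, the choice $r_n=\beta_n=2$ gives $T_n=I$, although $0$ is the only solution.

## 4 Conclusion

Uniform smoothness is exactly the property of a Banach space that bounds the fluctuations of viscosity paths independently of the mappings. To state this quantitatively, let $\mathcal N_X(\varepsilon)$ be the largest number of $\varepsilon$-jumps of (1.2) over constant $f$ and nonexpansive self-mappings of closed convex sets of diameter at most $1$. For uniformly smooth $X$ and $0<\varepsilon\le1/2000$, Theorems 3.1 and 3.4 give
$$\frac1{12\,\delta(72\varepsilon)}-1\ \le\ \mathcal N_X(\varepsilon)\ \le\ \exp\Bigl(\frac{2K}{\delta(\varepsilon/32)}\Bigr).$$

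We have not closed the gap between these two bounds. Example 3.5 attains exponential growth by letting $k\to1$, and Theorem 3.7 attains it on a nonconvex domain. For fixed $k$ and self-mappings of convex sets, we do not know whether the growth in $1/\varepsilon$ is polynomial, even in $L_p$ with $p\ne2$. Theorem 3.7 shows that a polynomial bound would have to use more than accretivity along the path.
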